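\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{mainresult}[theorem]{Main result}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{leftmargin=0.75cm,label=(\roman*)}

\title{The troublesome noise\\---\\On the sharp price of balancing accuracy and stability\\ by noise injection in inverse problems}
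\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned reconstruction methods face a trade-off between accuracy and stability, and the usual way to manage it is to add noise to the measurements during training. We determine how close this can come to the optimal trade-off, measured by the average error under worst-case perturbations. For every forward operator of rank $m$ with a nontrivial kernel, we construct one image distribution on which every choice of training noise loses a factor exponential in $m$. This holds with unlimited data and network size, and with noise tailored to the distribution. If the optimal map is required to withstand perturbations $\lambda$ times larger, the worst-case loss is $\exp(\Theta(m/\lambda))$, up to a polynomial factor. It falls to $\exp(\Theta(m/\lambda^2))$, up to a constant factor, when noise is also added at test time. A constant loss therefore requires $\lambda\gtrsim\sqrt m$. For large kernels, this threshold also applies to every training rule that is linear in the training images. In contrast, a convex training procedure based on pairs of images with nearby measurements attains the optimal trade-off up to a dimension-free factor, given enough data.
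\end{abstract}

\paragraph*{Keywords} Inverse problems, noise injection, hallucinations, instability, no free lunch theorems

\paragraph*{Mathematics Subject Classification (2020):} 65J22, 94A08, 68T07, 62C20

\section{Introduction}

A method for image reconstruction should be accurate on typical images, and should remain so when the measurements are slightly perturbed. Deep learning has been very successful at the first task. Its record on the second is mixed \cite{Antun,Genzel}.

\subsection{Accuracy, stability and noise injection}

Gottschling, Antun, Hansen and Adcock \cite{GAHA} explained why the two goals compete. If two different images have nearly equal measurements, then a map that recovers both is unstable, and a small perturbation makes it hallucinate. Some accuracy must therefore be given up. They left open how a training procedure should decide which accuracy to give up, and singled this out as a key problem.

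The standard answer in practice is \emph{noise injection}, also called jittering: one trains on noisy measurements and tunes the noise. It is cheap and often effective \cite{Genzel}. For linear denoising of signals in a subspace it is exactly optimal \cite{KSH}. One might therefore hope that a well-chosen noise distribution always comes close to the best possible balance, so that the problem raised in \cite{GAHA} is a matter of tuning.

\subsection{This paper: the price of noise injection}

We show that this hope fails for every full-rank underdetermined problem, and we determine by how much. The results of \cite{GAHA} describe failures that no reconstruction map can avoid. The failures studied here are avoidable. In our examples there is a map that is both accurate and stable on all but an exponentially small fraction of the images, and training with noise does not find it.

\begin{remark}[What is and is not claimed]
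Our lower bounds are worst-case statements about constructed image distributions, and we have not optimized the numerical constants. They concern exact minimizers of the training objective over all maps, which is the limit of unlimited data and capacity. A restricted architecture may behave differently, but any benefit is then due to the restriction.
\end{remark}

\section{Overview of the paper}

\subsection{Problem outline}

Let $A\in\R^{m\times N}$ have rank $m<N$, kernel $\cN(A)$ and pseudoinverse $A^\dagger$. The image $X$ is drawn from a distribution $\mu$ on $\R^N$ with finite second moment. All norms are Euclidean unless stated otherwise. For a Borel map $\Psi\colon\R^m\to\R^N$ and $\eps\geq0$, define
\begin{equation}\label{eq:risk}
\cR_\eps(\Psi)=\E\sup_{\nm e\leq\eps}\nm{\Psi(AX+e)-X}^2,\qquad \cR^*_\eps=\inf_\Psi\cR_\eps(\Psi).
\end{equation}
This is the mean-square version of the criterion used to display the trade-off in \cite{Genzel,GAHA}. The curve $\eps\mapsto\cR^*_\eps$ is the \emph{optimal trade-off}.

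\begin{definition}[Noise injection]\label{def:ni}
Let $\nu$ and $\nu'$ be probability measures on $\R^m$, and let $E\sim\nu$ be independent of $X$. A \emph{plain} noise injection map is a minimizer $\Psi_\nu$ of $\E\nm{\Psi(AX+E)-X}^2$ over all Borel maps. An \emph{averaged} noise injection map is a map of the form
\[
\Psi_{\nu,\nu'}(y)=\int\Psi_\nu(y+w)\,\nu'(dw).
\]
\end{definition}

Averaged maps add noise at test time as well, as in randomized smoothing \cite{Cohen,Lecuyer}. They include the plain maps, by taking $\nu'$ to be the point mass at $0$. Neither measure needs to be Gaussian, centred or isotropic.

Fix $\eps>0$. For $\lambda\geq1$, let $G_{\rm plain}(\lambda)$ be the infimum of all $C$ such that, for every $\mu$, some plain map satisfies
\begin{equation}\label{eq:oracle}
\cR_\eps(\Psi)\leq C\,\cR^*_{\lambda\eps}.
\end{equation}
Define $G_{\rm avg}(\lambda)$ in the same way for averaged maps. We call these the \emph{prices} of noise injection. The noise may be chosen with full knowledge of $\mu$. Taking $\lambda>1$ gives it a further advantage, since the optimal map then faces larger perturbations.

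\subsection{Summary of main results}

Formal statements are in \S\ref{s:main}.

\begin{mainresult}[Noise injection can create hallucinations -- Theorem \ref{thm:hall}]
For every isotropic noise with a bounded continuous density, there is an image distribution in which a certain detail is exponentially rare, yet the plain map inserts it into every other image from noiseless measurements.
\end{mainresult}

Here the distribution depends on the noise, so retuning might help. Our central result rules this out.

\begin{mainresult}[No free lunch I: no noise attains the optimal trade-off -- Theorem \ref{thm:nfl}]
There is a single image distribution whose details can be recovered stably, apart from an exponentially small fraction, and on which every noise injection map has error comparable to the size of the details. When the kernel is large, these maps do essentially no better than $A^\dagger$.
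\end{mainresult}

\begin{mainresult}[The exponents are sharp -- Theorem \ref{thm:upper} and Corollary \ref{cor:price}]
For $\lambda\geq3$, the prices are as follows. The first is determined up to a polynomial factor and the second up to a constant factor.
\begin{center}\normalfont
\begin{tabular}{lll}
\toprule
Noise is added & Price & A constant price needs\\
\midrule
in training only & $\exp(\Theta(m/\lambda))$ & $\lambda$ of order $m$, up to a factor $\log m$\\
in training and at test time & $\exp(\Theta(m/\lambda^2))$ & $\lambda$ of order $\sqrt m$\\
\bottomrule
\end{tabular}
\end{center}
\end{mainresult}

\begin{mainresult}[No free lunch II: linear training -- Theorem \ref{thm:linear}]
If $N\geq2m$, then every training rule that is linear in the kernel components of the training images needs $\lambda\gtrsim\sqrt m$ to satisfy \eqref{eq:oracle} with a constant $C$. This covers measurement-dependent noise, quadratic Jacobian penalties and kernel regression.
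\end{mainresult}

\begin{mainresult}[Near-optimal maps can be trained -- Theorem \ref{thm:train}]
For bounded image distributions and every $\lambda>1$, a convex quadratic program over the training set yields a map satisfying \eqref{eq:oracle} with $C=16$, up to an explicit sampling error.
\end{mainresult}

\subsection{Related work}

\subsubsection{Limits of reconstruction}

The two-image argument of \cite{GAHA} has been developed into bounds for optimal decoders \cite{GCAH} and into necessary and sufficient conditions for hallucinations \cite{Iagaru}. These works describe what the best map can do. We compare that map with the one produced by training.

\subsubsection{Training with noise}

Bishop \cite{Bishop} related small training noise to Tikhonov regularization. The closest work to ours is that of Krainovic, Soltanolkotabi and Heckel \cite{KSH}. They proved the optimality result for linear denoising mentioned above, and observed that jittering can be suboptimal for other forward operators. We allow arbitrary image distributions, noise distributions and nonlinear maps, and determine the size of the loss.

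In classification, randomized smoothing \cite{Cohen,Lecuyer} turns accuracy under noise into robustness. Theorem \ref{thm:upper}(i) is a version of that argument. Smoothing is known to cost accuracy on some distributions \cite{Gao,PalSulam}, and to have dimension-dependent limits as a method of certification \cite{Blum}. Our lower bounds concern the true error of the trained map, whether or not it can be certified.

\subsubsection{Ideas used in the proofs}

Comparing a point mass with a radial measure is a familiar way to bound maximal operators from below \cite{Aldaz}, and it underlies Theorem \ref{thm:hall}. Lemma \ref{lem:shell} uses concentration near a sphere, as in \cite{Gilmer}, and Lemma \ref{lem:cover} uses a random covering in the manner of Rogers \cite{Rogers}. The main new step is the construction in \S\ref{ss:plates}--\ref{ss:nfl}, which makes the long-range part of every noise distribution useless at once. Theorem \ref{thm:train} adapts to regression the practice of resolving conflicting pairs of training points before using nearest neighbours \cite{GKK,Yang}.

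\section{Preliminaries}

We write $B_k(t)$ for the closed ball of radius $t$ about $0$ in $\R^k$. For a set $C$, we write $|C|$ for its Lebesgue measure and $C^t$ for its closed $t$-neighbourhood. For a function $f$ and a measure $\sigma$, we set $(f*\sigma)(y)=\int f(y-u)\,\sigma(du)$. The supremum in \eqref{eq:risk} is universally measurable. If the integral defining an averaged map does not exist at a point, the error there is taken to be infinite.

The range of $A^\dagger$ is orthogonal to $\cN(A)$. A plain map is a version of the conditional expectation $y\mapsto\E[X\mid AX+E=y]$.

We use three standard inequalities. If $\theta$ is uniform on the unit sphere of $\R^k$, then for every unit vector $\xi$ and every $t\geq0$ (see \cite{Ball}),
\begin{equation}\label{eq:cap}
\bbP(\ip\theta\xi>t)\leq \mathrm e^{-kt^2/2}.
\end{equation}
If $\theta$ is uniform on the unit sphere of $\R^m$, $\Pi$ is an orthogonal projection of rank $l<m$, and $0<t^2<l/m$, then by \cite[Lem.~2.2]{DG},
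\begin{equation}\label{eq:small}
\bbP(\nm{\Pi\theta}\leq t)\leq(\mathrm e\,mt^2/l)^{l/2}.
\end{equation}
Finally, let $F$ be a function of $I$ independent random variables that changes by at most $b$ when one of them is changed. McDiarmid's inequality \cite{McD} states that
\begin{equation}\label{eq:mcd}
\bbP(F\geq\E F+t)\leq\exp\big(-2t^2/(Ib^2)\big),\qquad t>0.
\end{equation}

\section{Main results}\label{s:main}

The proofs are given in \S\ref{s:proofs}.

\subsection{Hallucinations due to noise injection}

\begin{theorem}\label{thm:hall}
Let $m\geq32$, let $\nu$ have a bounded, continuous, radial density, and let $x_{\rm Det}\in\cN(A)$ have norm $H>0$. Put $p=m^{1/4}(3/4)^{(m-3)/4}$. There is a distribution $\mu$ that gives mass $p$ to $x_{\rm Det}$ and is otherwise supported on a set $\mathcal M\subset\cN(A)^\perp$, such that the following hold.
\begin{enumerate}
\item \emph{(A linear map is accurate and stable).} For every $t\geq0$, $\cR_t(A^\dagger)\leq pH^2+t^2\nm{A^\dagger}^2$.
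\item \emph{(The trained map hallucinates).} The plain map given by Bayes' formula is continuous near $A\mathcal M$ and satisfies
\[
\ip{\Psi_\nu(Ax)}{x_{\rm Det}}\geq(1-p)H^2,\qquad\forall x\in\mathcal M.
\]
\end{enumerate}
\end{theorem}

Already for $m=256$ we have $p<10^{-7}$. The mechanism is that the rare image is closer, in measurement space, to each common image than the common images typically are to each other. Clean measurements are then best explained as noisy measurements of the rare image. Since $H$ is arbitrary, such a noise, if fixed in advance, loses an exponential factor in \eqref{eq:oracle} for every $\lambda$.

\subsection{No free lunch I: no noise attains the optimal trade-off}

\begin{theorem}\label{thm:nfl}
Let $\eps,H>0$, $\lambda\geq1$ and $d=\min\{m,N-m\}$. Consider either of the following cases:
\begin{align*}
\text{\rm(A)}\quad&\delta=\exp\big(-m/(800\lambda)^2\big),&&\mathcal C\text{ is the class of averaged maps};\\
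\text{\rm(P)}\quad&\delta=m^2\exp\big(-m/(800\lambda)\big),&&\mathcal C\text{ is the class of plain maps}.
\end{align*}
Suppose that $\delta\leq1/8$. Then there is a distribution $\mu$, under which the component of $X$ in $\cN(A)$ has norm $0$ or $H$, with the following properties.
\begin{enumerate}
\item \emph{(An accurate and stable map exists).} $\cR^*_{\lambda\eps}\leq2\delta H^2+\lambda^2\eps^2\nm{A^\dagger}^2$.
\item \emph{(No choice of noise finds one).} Every $\Psi\in\mathcal C$ satisfies
\begin{equation}\label{eq:nfl}
\cR_\eps(\Psi)\geq\frac{(1-\delta)\sqrt d}{\sqrt d+128}\Big(1-2\delta-\frac1{4\sqrt d}\Big)^2H^2\geq\frac{H^2}{600}.
\end{equation}
\item \emph{(One perturbation defeats them all).} In case {\rm(A)} there is a random vector $e$, jointly distributed with $X$ and with $\nm e\leq\eps$, such that $\E\nm{\Psi(AX+e)-X}^2$ obeys the bound \eqref{eq:nfl} for every $\Psi\in\mathcal C$.
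\end{enumerate}
\end{theorem}

The distribution is chosen before the noise, so no search over noise levels, covariances or shapes can help. A kernel of dimension one suffices. As $d\to\infty$ and $\delta\to0$, the middle expression in \eqref{eq:nfl} tends to $H^2$, which is the cost of ignoring the kernel altogether.

\begin{remark}[Other ways of using the noisy data]
The proof bounds the posterior probability of the true detail under the training noise. For images with a detail, its mean at the perturbed measurement is at most $2\delta+1/(4\sqrt d)$, whatever the noise. The conclusion thus also applies to posterior sampling under that noise, and to averages of maps trained with different noises.
\end{remark}

\subsection{The exponents are sharp}

\begin{theorem}\label{thm:upper}
Let $\mu$ be any distribution with finite second moment, and let $\eps>0$.
\begin{enumerate}
\item \emph{(Averaged maps).} Let $\lambda\geq2$ and let $\gamma$ be the centred Gaussian measure with covariance $\frac{(\lambda-1)^2\eps^2}{2m}\mathrm{Id}$. Let $\nu$ and $\nu'$ be $\gamma$ conditioned on $B_m(\lambda\eps)$ and on $B_m((\lambda-1)\eps)$, respectively. Then
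\[
\cR_\eps(\Psi_{\nu,\nu'})\leq4\exp(8m/\lambda^2)\,\cR^*_{\lambda\eps}.
\]
\item \emph{(Plain maps).} Let $\lambda\geq3$. There is a ball of radius $(\lambda-1)\eps$ such that, if $\nu$ is uniform on this ball, the plain map given by Bayes' formula satisfies
\[
\cR_\eps(\Psi_\nu)\leq4\exp(6m/\lambda)\,\cR^*_{\lambda\eps}.
\]
\end{enumerate}
\end{theorem}

In (ii), a centre drawn at random, without knowledge of $\mu$, works in expectation. Comparing this with Theorem \ref{thm:hall}, we see that for large $\lambda$ a randomly biased noise has an exponentially better guarantee than any fixed centred isotropic Gaussian.

\begin{corollary}\label{cor:price}
For every $A$ of rank $m<N$, every $\eps>0$ and every $\lambda\geq3$,
\begin{align*}
\frac1{1800}\exp\Big(\frac m{(800\lambda)^2}\Big)&\leq G_{\rm avg}(\lambda)\leq4\exp\Big(\frac{8m}{\lambda^2}\Big),\\
\frac1{1800\,m^2}\exp\Big(\frac m{800\lambda}\Big)&\leq G_{\rm plain}(\lambda)\leq4\exp\Big(\frac{6m}\lambda\Big).
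\end{align*}
The lower bounds hold for all $\lambda\geq1$.
\end{corollary}

\subsection{No free lunch II: linear training}

The noise in Definition \ref{def:ni} is the same for all images. We now allow much more. Fix a random vector $Y$ with finite support $\mathcal Y\subset\R^m$, and orthonormal vectors $w_1,\dots,w_m\in\cN(A)$. For functions $f_1,\dots,f_m\colon\mathcal Y\to\R$, consider the images
\begin{equation}\label{eq:graph}
X=A^\dagger Y+\sum_{j=1}^m f_j(Y)w_j.
\end{equation}
A training rule assigns a map $\Psi$ to each such distribution. We call the rule \emph{linear} if $\ip{\Psi(\cdot)}{w_j}=T_jf_j$ for some linear operators $T_j$ from functions on $\mathcal Y$ to Borel functions on $\R^m$. These operators may depend arbitrarily on the law of $Y$, but not on the $f_j$.

Least-squares training is linear in this sense, even if the noise depends on $AX$ and on its distribution, and even if a quadratic penalty is applied to each output coordinate. Kernel ridge regression is another example.

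\begin{theorem}\label{thm:linear}
Let $N\geq2m$, $\eps>0$, $\lambda\geq1$ and $t=m/\lambda^2\geq2$. There is a random vector $Y$ such that, for every linear training rule, some distribution of the form \eqref{eq:graph} has $\cR_\eps(\Psi)>0$ and
\[
\cR_\eps(\Psi)\geq\frac t{256\lceil\log_2t\rceil^2}\,\cR^*_{\lambda\eps}.
\]
\end{theorem}

The rule in Theorem \ref{thm:upper}(i) is linear, so the threshold $\lambda\asymp\sqrt m$ is sharp for this class too.

\subsection{Near-optimal maps can be trained}

Given training images $x_1,\dots,x_K$, first assign each a tolerance by solving
\begin{equation}\label{eq:qp}
\min_{\tau\in[0,\infty)^K}\sum_{i=1}^K\tau_i^2\quad\text{subject to}\quad\tau_i+\tau_j\geq\nm{x_i-x_j}\ \text{ whenever }\nm{A(x_i-x_j)}\leq2\lambda\eps.
\end{equation}
Then let $\widehat\Psi(y)$ be the image of smallest tolerance among those with $\nm{y-Ax_i}\leq\lambda\eps$. Ties are broken by index, and $\widehat\Psi(y)=x_1$ if no image qualifies.

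\begin{theorem}\label{thm:train}
Let $\eps>0$ and $\lambda>1$, and let $\mu$ be supported on a set of diameter $\Delta$. Suppose that this set is partitioned into $n$ Borel sets $C$ with $\operatorname{diam}C\leq\eta$ and $\operatorname{diam}(AC)\leq(\lambda-1)\eps$. If $x_1,\dots,x_K$ are independent samples from $\mu$, then
\[
\E\,\cR_\eps(\widehat\Psi)\leq16\,\cR^*_{\lambda\eps}+2\eta^2+\frac{3n\Delta^2}K.
\]
\end{theorem}

The constraints in \eqref{eq:qp} are the two-image obstructions of \cite{GAHA}. The program decides jointly which images should bear the error that these obstructions force. In doing so it uses the kernel components of the images nonlinearly, as Theorem \ref{thm:linear} says it must.

\section{Proofs of the main results}\label{s:proofs}

\subsection{Proof of Theorem \ref{thm:hall}}

\begin{proof}
Write the density of $\nu$ as $g(\nm\cdot)$. Let $\theta,\theta'$ be independent and uniform on the unit sphere of $\R^m$, and put $a=2(m-3)/3$. The density of $\ip\theta{\theta'}$ is $c_m(1-t^2)^{(m-3)/2}$, where $c_m\leq\sqrt m/2$. Hence
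\[
\E\nm{\theta-\theta'}^{-a}=c_m\int_{-1}^1\Big[2^{-1/3}(1-t)^{1/6}(1+t)^{1/2}\Big]^{m-3}dt\leq\sqrt m\Big(\frac{\sqrt3}2\Big)^{m-3}=p^2,
\]
because the bracket is largest at $t=1/2$. Note that $p<1$.

Since $0<a<m$, the integral $\int_0^\infty g(s)s^{a-1}ds$ is positive and finite. A change of variables gives
\[
\int_0^\infty\E g(s\nm{\theta-\theta'})\,s^{a-1}ds=\E\nm{\theta-\theta'}^{-a}\int_0^\infty g(s)s^{a-1}ds.
\]
So there is an $s>0$ with $g(s)>0$ and $\E g(s\nm{\theta-\theta'})\leq p^2g(s)$.

Let $X=x_{\rm Det}$ with probability $p$, and $X=A^\dagger(s\theta)$ otherwise. Let $\mathcal M=\{A^\dagger y:\nm y=s\}$. Part (i) follows by orthogonality. The denominator in Bayes' formula is continuous and is positive when $\nm y=s$. At such a point,
\[
\frac{\ip{\Psi_\nu(y)}{x_{\rm Det}}}{H^2}=\frac{pg(s)}{pg(s)+(1-p)\E g(s\nm{\theta-\theta'})}\geq\frac1{1+p}\geq1-p.\qedhere
\]
\end{proof}

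\subsection{Traps for short-range noise}

We begin the proof of Theorem \ref{thm:nfl} with an outline. The measurements of the images with details will lie on thin plates, which extend in about half of the directions and are scattered in many orientations through a uniform background. Each plate contains a \emph{trap}: a very small mass of detail-free images that dominates the posterior, after a small perturbation, under any short-range noise. Long-range noise could escape the trap. However, a long displacement almost always leaves a thin plate, and then the background dominates.

Replacing $A$ by $A/\eps$, we assume that $\eps=1$ until the end of \S\ref{ss:nfl}. Set
\[
k=\lceil m/2\rceil,\qquad l=\lfloor m/2\rfloor,\qquad r=100\lambda.
\]
In both cases of the theorem, $\delta\leq1/8$ implies $m\geq1600\lambda$. In particular,
\begin{equation}\label{eq:par}
r+1\leq m,\qquad k\leq2l,\qquad d\leq2^l,\qquad2^{1-l}\leq\delta.
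\end{equation}

\begin{definition}
A \emph{trap} consists of a ball $B=B_k(\rho)$ with $\rho\geq r^2$, a Borel set $S\subset B$ with $|S|\geq|B|/2$, and a bounded Borel function $\varphi\geq0$ that vanishes outside $B$ and has $\int\varphi\leq\delta|S|$. For a finite measure $\sigma$ supported on $B_k(r)$, put
\[
\pi_\sigma=\frac{\one_S*\sigma}{\one_S*\sigma+\varphi*\sigma},
\]
with $0/0=0$. An \emph{attack} is a Borel map $a\colon S\to B$ with $\nm{a(z)-z}\leq1$ for all $z$, under which null sets have null preimages. It \emph{defeats} $\sigma$ if
\[
\frac1{|S|}\int_S\pi_\sigma(a(z))\,dz\leq2\delta.
\]
\end{definition}

Every attack defeats $\sigma=0$. Also, $\pi_\sigma$ is unchanged when $\sigma$ is multiplied by a positive constant. So in the next two proofs we take $\sigma$ to be a probability measure.

\begin{lemma}\label{lem:shell}
In case {\rm(A)}, there is a trap and a single attack that defeats every $\sigma$.
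\end{lemma}

\begin{proof}
Let $\rho_0=4r^2$ and $\rho=\rho_0+1/2$. Take $\varphi=\one_{B_k(\rho_0)}$, $S=B\setminus B_k(\rho_0)$ and $a(z)=z-z/\nm z$. We have $\exp(-k/(32r^2))\leq\delta$, and so
\[
\frac{\int\varphi}{|B|}=\Big(1+\frac1{8r^2}\Big)^{-k}\leq\exp\Big(-\frac k{12r^2}\Big)\leq\delta^2.
\]
Thus we have a trap. The map $a$ is an attack, since it is a diffeomorphism near $S$.

For $z$ uniform in $S$, write $a(z)=s\theta$. Then $0<s\leq\rho_0-1/2$ and $\theta$ is uniform on the unit sphere. If $\nm u\leq r$ and $\ip\theta u\geq-1/4$, then
\[
\nm{s\theta-u}^2\leq(\rho_0-\tfrac12)^2+\tfrac12\rho_0+r^2\leq\rho_0^2.
\]
For such $u$ we have $\varphi(a(z)-u)=1$ and $\one_S(a(z)-u)=0$. Therefore
\[
\pi_\sigma(a(z))\leq\sigma\{u:\ip\theta u<-1/4\}.
\]
By \eqref{eq:cap} and Fubini's theorem, the mean of the right-hand side is at most $\exp(-k/(32r^2))\leq\delta$.
\end{proof}

If the attack may depend on $\sigma$, a much lighter trap suffices.

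\begin{lemma}\label{lem:cover}
In case {\rm(P)}, there is a trap for which every $\sigma$ is defeated by some attack $a_\sigma$. If $\sigma$ depends measurably on a parameter, then $a_\sigma(z)$ is jointly measurable in that parameter and $z$.
\end{lemma}

\begin{proof}
Let $t_0=(k+1)/|B_k(1)|$ and $b(y)=t_0\max\{1-\nm y,0\}$. This is a Lipschitz probability density. Let $\mathcal K$ be the set of all functions $b*\sigma$. Its members are probability densities that are supported on $B_k(r+1)$, bounded by $t_0$ and uniformly Lipschitz. Put
\[
J=\big\lceil\log_2\big(2(k+1)(r+1)^k\big)\big\rceil,\qquad t_j=2^{-j}t_0,\qquad\Gamma=\Big(1+\frac1{r+1}\Big)^k.
\]
Then $J\leq m^2$ and $\Gamma\geq\exp(k/(r+2))\geq\exp(m/(204\lambda))$. Consequently,
\begin{equation}\label{eq:Gamma}
\delta^3\Gamma\geq m^6\geq16J^2.
\end{equation}

\emph{Level sets.} Let $\psi\in\mathcal K$. Since $t_J|B_k(r+1)|\leq1/2$, at least half of the mass of $\psi$ lies in $\{\psi\geq t_J\}$. So there is a $j=j(\psi)\in\{1,\dots,J\}$ for which $\{t_j\leq\psi\leq2t_j\}$ carries mass at least $1/(2J)$. The compact set $L_\psi=\{\psi\geq t_j\}$ then has measure at least $1/(4Jt_j)$. Let $\widetilde L_\psi$ be its open $1$-neighbourhood. As $L_\psi\subset B_k(r+1)$, the Brunn--Minkowski inequality gives
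\begin{equation}\label{eq:BM}
|\widetilde L_\psi|\geq\big(|L_\psi|^{1/k}+|B_k(1)|^{1/k}\big)^k\geq\Gamma|L_\psi|\geq\frac\Gamma{4Jt_j}.
\end{equation}
By the Arzel\`a--Ascoli theorem, there is a finite set $\mathcal K_0\subset\mathcal K$ such that each member of $\mathcal K$ is within $t_J/3$ of a member of $\mathcal K_0$ in the supremum norm.

\emph{The trap.} Put $\kappa=4J/(\delta\Gamma)$. Let $\Xi_1,\dots,\Xi_J$ be independent Poisson processes on $\R^k$, where $\Xi_j$ has intensity $\kappa t_j$. Define
\[
\varphi_\infty(y)=\frac2\delta\sum_{j=1}^J\sum_{\xi\in\Xi_j}\frac{b(y-\xi)}{t_j}.
\]
By \eqref{eq:Gamma}, $\E\varphi_\infty(y)=2J\kappa/\delta\leq\delta/2$. By \eqref{eq:BM}, a fixed point lies outside $\Xi_{j(\psi)}+\widetilde L_\psi$ with probability at most $\mathrm e^{-1/\delta}\leq\delta/2$.

The field $\varphi_\infty$ and the indicators of these sets are stationary, with finite variance and finite range of dependence. Their averages over large balls therefore converge in probability to their means. Since $\mathcal K_0$ is finite, we can fix a large $\rho\geq r^2$ and a realization with two properties. First, $\int_{B_k(\rho)}\varphi_\infty\leq\delta|B_k(\rho)|$. Second,
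\begin{equation}\label{eq:covered}
\big|B_k(\rho-r-1)\cap(\Xi_{j(\psi)}+\widetilde L_\psi)\big|\geq(1-\delta)|B_k(\rho)|,\qquad\forall\psi\in\mathcal K_0.
\end{equation}
Then $S=B=B_k(\rho)$ and $\varphi=\varphi_\infty\one_B$ form a trap.

\emph{The attack.} Enumerate the rational vectors of norm less than $1$. Let $a_\sigma(z)=z+q$ for the first such $q$ with $z+q\in B$ and $(\varphi*\sigma)(z+q)>1/\delta$. If there is none, let $a_\sigma(z)=z$. This map is jointly measurable. It is an attack, because it is a translation on each of countably many pieces. When $q$ exists, $\pi_\sigma(a_\sigma(z))\leq\delta$.

Choose $\psi\in\mathcal K_0$ within $t_J/3$ of $b*\sigma$, and write $j=j(\psi)$. Suppose that $z$ lies in the set in \eqref{eq:covered}. Then there are $\xi\in\Xi_j$ and $y\in\xi+L_\psi$ with $\nm{y-z}<1$. Since $\nm y<\rho-r$, the function $\varphi*\sigma$ agrees near $y$ with the continuous function $\varphi_\infty*\sigma$. Moreover,
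\[
(\varphi_\infty*\sigma)(y)\geq\frac2{\delta t_j}(b*\sigma)(y-\xi)\geq\frac4{3\delta}.
\]
Hence $q$ exists for this $z$. By \eqref{eq:covered}, the mean of $\pi_\sigma\circ a_\sigma$ is at most $2\delta$.
\end{proof}

\subsection{Scattering the plates}\label{ss:plates}

Fix the trap given by Lemma \ref{lem:shell} in case (A), or by Lemma \ref{lem:cover} in case (P). Write $\R^m=\R^k\times\R^l$, with projections $\Pi_1,\Pi_2$ onto the two factors. The model plate is $D=B\times B_l(\lambda)$, and it lies in $B_m(R)$ for $R=\rho+\lambda$. Since $\rho\geq r^2$ and $k\leq2l$,
\begin{equation}\label{eq:tube}
|D^{2\lambda}|\leq(1+2\lambda/\rho)^k3^l|D|\leq4^l|D|.
\end{equation}

\begin{lemma}\label{lem:orient}
There are orthogonal matrices $O_1,\dots,O_P$ such that, for every $u$ with $\nm u>r$,
\[
\frac1P\#\{p:\nm{\Pi_2O_p^\top u}\leq2\lambda\}\leq\frac{2\cdot8^{-l}}d.
\]
\end{lemma}

\begin{proof}
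Take a finite $0.001$-net of the unit sphere. If $O$ is Haar distributed and $\xi$ is in the net, then \eqref{eq:small} and $m\leq3l$ give
\[
\bbP(\nm{\Pi_2O^\top\xi}\leq0.021)\leq(0.021\sqrt{3\mathrm e})^l\leq16^{-l}.
\]
By the law of large numbers, there is a finite sample $O_1,\dots,O_P$ in which each of these finitely many events has frequency at most $2\cdot16^{-l}$. If $\nm u>r$ and $\nm{\Pi_2O_p^\top u}\leq2\lambda$, then the net point $\xi$ nearest to $u/\nm u$ satisfies $\nm{\Pi_2O_p^\top\xi}\leq0.021$. The claim follows since $d\leq2^l$.
\end{proof}

Define $h$ by $h^m=P8^l|D|$. For an integer $n$ with $nh\geq3R$, let
\[
Q=[0,8mnh]^m,\qquad Q'=[-2nh,(8m+2)nh]^m.
\]
Then $|Q'|=(1+\frac1{2m})^m|Q|\leq2|Q|$. Divide $Q$ into $(8m)^m$ \emph{blocks} of side $nh$, and divide each block into $n^m$ \emph{cells} of side $h$.

We use one index $i$ for each pair consisting of a cell and an orientation $p(i)\in\{1,\dots,P\}$. The number $I$ of indices satisfies
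\begin{equation}\label{eq:count}
I=P(8mn)^m,\qquad I|D|=8^{-l}|Q|.
\end{equation}
Each index receives a centre $c_i$ in its cell and a label $\ell_i\in\{1,\dots,d\}$. Its plate is $D_i=c_i+O_{p(i)}D$.

\begin{lemma}\label{lem:place}
For sufficiently large $n$, the centres and labels can be chosen so that the following hold.
\begin{enumerate}
\item For every block $W$, every orientation $p$ and every $u\in\R^m$,
\[
\frac1{n^m}\sum_{i\in(W,p)}\#\{j\neq i:\ell_j=\ell_i,\ c_i-u\in D_j\}\leq\frac{2\cdot8^{-l}}d,
\]
where the sum runs over the $n^m$ indices with cell in $W$ and orientation $p$.
\item If $i$ is a uniform index and $z$ is independent and uniform in $S\times B_l(\lambda)$, then $c_i+O_{p(i)}z$ lies in $\bigcup_{j\neq i}D_j^{2\lambda}$ with probability at most $2^{1-l}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all centres and labels independently and uniformly. For a point $y$ and a Borel set $C$, summing first over cells and then over orientations gives
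\begin{equation}\label{eq:first}
\sum_j\bbP(y\in c_j+O_{p(j)}C)\leq\frac{P|C|}{h^m}=\frac{|C|}{8^l|D|}.
\end{equation}
With \eqref{eq:tube}, this shows that the probability in (ii) has mean at most $2^{-l}$. By Markov's inequality, (ii) holds with probability at least $1/2$.

For (i), fix $\eta>0$ with $|D^\eta|\leq\frac32|D|$. Let $F(u)$ be the left-hand side in (i), and let $F^\eta(u)$ be the same expression with $D_j^\eta$ in place of $D_j$. By \eqref{eq:first} and independence, $\E F^\eta(u)\leq\frac32\cdot8^{-l}/d$.

A pair $(i,j)$ can contribute to $F^\eta(u)$ only if the cell of $i$, shifted by $-u$, is within distance $R+\eta$ of the cell of $j$. Each index belongs to at most $M$ such pairs, where $M$ does not depend on $n$ or $u$. So changing one pair $(c_j,\ell_j)$ changes $F^\eta(u)$ by at most $M/n^m$. By \eqref{eq:mcd} and \eqref{eq:count},
\[
\bbP\big(F^\eta(u)>2\cdot8^{-l}/d\big)\leq\exp(-c\,n^m),
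\]
where $c>0$ does not depend on $n$ or $u$.

Now $F(u)=0$ unless $\nm u_\infty\leq8mnh+R$. This cube has an $\eta$-net with $O(n^m)$ points, and $F(u)\leq F^\eta(u')$ whenever $\nm{u-u'}\leq\eta$. A union bound over the net and over the $(8m)^mP$ pairs $(W,p)$ shows that (i) holds with probability tending to $1$ as $n\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nfl}}\label{ss:nfl}

\begin{proof}
Fix plates as in Lemma \ref{lem:place}, and orthogonal vectors $v_1,\dots,v_d\in\cN(A)$ of norm $H$. Put $\beta=128/(\sqrt d+128)$.

\emph{Step 1: the distribution.} Let $f_{\rm bg}$ be the average of the uniform density on $Q'$ and a Gaussian density bounded by $1/|Q'|$. Then
\begin{equation}\label{eq:bg}
0<f_{\rm bg}\leq\frac1{|Q|}\ \text{ on }\R^m,\qquad f_{\rm bg}\geq\frac1{4|Q|}\ \text{ on }Q'.
\end{equation}
We set $X=A^\dagger Z+V$ with $V\in\cN(A)$, so that $AX=Z$. The pair $(Z,V)$ is drawn as follows. With probability $\beta$ the image belongs to the \emph{background}: $Z$ has density $f_{\rm bg}$ and $V=0$. Otherwise we choose a uniform index $i$ and put $Z=c_i+O_{p(i)}(z_1,z_2)$, where $z_2$ is uniform in $B_l(\lambda)$. Independently of $i$ and $z_2$, one of the following occurs.
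\begin{itemize}[leftmargin=0.75cm]
\item With probability $|S|/(|S|+\int\varphi)$ the image is \emph{marked}: $z_1$ is uniform in $S$ and $V=v_{\ell_i}$.
\item Otherwise it is a \emph{decoy}: $z_1$ has density proportional to $\varphi$ and $V=0$.
\end{itemize}
Thus the marked images and decoys of a plate contribute $\omega\one_S(z_1)\one_{B_l(\lambda)}(z_2)$ and $\omega\varphi(z_1)\one_{B_l(\lambda)}(z_2)$, respectively, to the density of $Z$. Here, by \eqref{eq:count} and $|S|\geq|B|/2$,
\begin{equation}\label{eq:omega}
\omega=\frac{1-\beta}{I(|S|+\int\varphi)|B_l(\lambda)|}\leq\frac{2(1-\beta)8^l}{|Q|}.
\end{equation}

\emph{Step 2: a good map.} If $y$ is within distance $\lambda$ of some plate, let $\Phi(y)=A^\dagger y+v_{\ell_i}$ for the first such plate $D_i$. Otherwise let $\Phi(y)=A^\dagger y$. For all $\nm e\leq\lambda$ we have $\Phi(Z+e)=X+A^\dagger e$, unless the image is of one of three kinds:
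\begin{itemize}[leftmargin=0.75cm]
\item a decoy, which has probability at most $\delta$;
\item a marked image within distance $2\lambda$ of another plate, which by Lemma \ref{lem:place}(ii) has probability at most $(1-\beta)2^{1-l}$;
\item a background image within distance $2\lambda$ of a plate, which by \eqref{eq:tube}, \eqref{eq:count} and \eqref{eq:bg} has probability at most $\beta2^{-l}$.
\end{itemize}
The squared error of the kernel component is at most $H^2$ for the first and third kinds, and at most $2H^2$ for the second. Since $m\geq1600$ and $\delta\geq\mathrm e^{-m/800}$, we have $2^{2-l}\leq\delta$. Hence
\[
\cR_\lambda(\Phi)\leq(\delta+2^{2-l})H^2+\lambda^2\nm{A^\dagger}^2\leq2\delta H^2+\lambda^2\nm{A^\dagger}^2.
\]
This proves (i).

\emph{Step 3: the posterior and the perturbation.} Let $f$ be the density of $Z$, and let $f_\ell$ be the part contributed by images with $V=v_\ell$. For any probability measure $\nu$, the vector $Z+E$ has the strictly positive density $f*\nu$. So every plain map satisfies
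\begin{equation}\label{eq:bayes}
\frac{\ip{\Psi_\nu(y)}{v_\ell}}{H^2}=q^\nu_\ell(y):=\frac{(f_\ell*\nu)(y)}{(f*\nu)(y)}\qquad\text{for Lebesgue-almost every }y.
\end{equation}

From now until the final display of the proof, we condition on the image being marked. Then $i$, $z_1$ and $z_2$ are independent and uniform. Write $p=p(i)$. Restrict $\nu$ to the set
\[
\{u:\nm u\leq r,\ \nm{z_2-\Pi_2O_p^\top u}\leq\lambda\},
\]
and let $\sigma$ be the image of this restriction under $\Pi_1O_p^\top$. This measure is supported on $B_k(r)$ and depends only on $\nu$, $p$ and $z_2$. Let $a$ be the attack that defeats it, from Lemma \ref{lem:shell} or Lemma \ref{lem:cover}. Put
\[
Y=c_i+O_p(a(z_1),z_2).
\]
Then $\nm{Y-Z}\leq1$ and $Y\in D_i$. By Fubini's theorem, the law of $Y$ is absolutely continuous. We claim that
\begin{equation}\label{eq:claim}
\E\,q^\nu_{\ell_i}(Y)\leq2\delta+\frac1{4\sqrt d}.
\end{equation}

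\emph{Step 4: proof of the claim.} Define
\[
N(u)=\one\{\nm u>r,\ Y-u\in D_i\}+\#\{j\neq i:\ell_j=\ell_i,\ Y-u\in D_j\}.
\]
Separating the short-range contribution of the plate $D_i$ gives
\begin{align*}
(f_{\ell_i}*\nu)(Y)&\leq\omega\,(\one_S*\sigma)(a(z_1))+\omega\int N(u)\,\nu(du),\\
(f*\nu)(Y)&\geq\omega\,\big((\one_S+\varphi)*\sigma\big)(a(z_1))+\beta\,(f_{\rm bg}*\nu)(Y).
\end{align*}
Therefore
\begin{equation}\label{eq:split}
q^\nu_{\ell_i}(Y)\leq\pi_\sigma(a(z_1))+\frac{\omega\int N\,d\nu}{\beta\,(f_{\rm bg}*\nu)(Y)}.
\end{equation}
The first term has mean at most $2\delta$, because $a$ defeats $\sigma$.

For the second term, condition further on the block $W$ that contains the cell of $i$, and fix $u$. The orientation $p$ is still uniform. If $Y$ and $Y-u$ both lie in $D_i$, then $\nm{\Pi_2O_p^\top u}\leq2\lambda$. So Lemma \ref{lem:orient} bounds the mean of the indicator in $N(u)$. Next, $Y-c_i$ is determined by $(p,z_1,z_2)$ and does not depend on the cell of $i$. After conditioning on $(p,z_1,z_2)$, we can thus bound the mean of the count in $N(u)$ by Lemma \ref{lem:place}(i), applied to the fixed vector $u-(Y-c_i)$. Together these give
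\begin{equation}\label{eq:N}
\E[N(u)\mid W]\leq4\cdot8^{-l}/d,\qquad\forall u\in\R^m.
\end{equation}

Let $U=\{u:(W^R-u)\cap Q^R\neq\emptyset\}$. We have $Y\in W^R$, and every plate lies in $Q^R$. So $N(u)=0$ for $u\notin U$. For $u\in U$, the point $Y-u$ is within $\ell^\infty$-distance $nh+3R\leq2nh$ of $Q$, and hence lies in $Q'$. By \eqref{eq:bg},
\[
(f_{\rm bg}*\nu)(Y)\geq\frac{\nu(U)}{4|Q|}.
\]
If $\nu(U)=0$, the second term in \eqref{eq:split} vanishes. Otherwise, by \eqref{eq:omega} and \eqref{eq:N}, its conditional mean is at most
\[
\frac{2(1-\beta)8^l}{|Q|}\cdot\frac{4\cdot8^{-l}\,\nu(U)}d\cdot\frac{4|Q|}{\beta\,\nu(U)}=\frac{32(1-\beta)}{\beta d}=\frac1{4\sqrt d}.
\]
This proves \eqref{eq:claim}.

\emph{Step 5: conclusion.} In case (P), let $\Psi=\Psi_\nu$. Since $Y$ is absolutely continuous, \eqref{eq:bayes} and \eqref{eq:claim} give
\begin{equation}\label{eq:coef}
\frac{\E\ip{\Psi(Y)}V}{H^2}\leq2\delta+\frac1{4\sqrt d}\leq\frac12.
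\end{equation}
In case (A), the vector $Y$ does not depend on $\nu$. Let $\nu_w$ be the law of $E-w$, so that $q^\nu_\ell(y+w)=q^{\nu_w}_\ell(y)$. Apply \eqref{eq:claim} to each $\nu_w$ and integrate against $\nu'(dw)$. By Fubini's theorem and the absolute continuity of $Y$, the exceptional set in \eqref{eq:bayes} has no effect. So \eqref{eq:coef} holds for $\Psi=\Psi_{\nu,\nu'}$.

For a marked image, $\nm{\Psi(Y)-X}\geq H\,|1-\ip{\Psi(Y)}V/H^2|$. Put $e=Y-Z$ for marked images and $e=0$ for all others. An image is marked with probability at least $(1-\beta)(1-\delta)$. Removing the conditioning and using Jensen's inequality with \eqref{eq:coef}, we obtain
\[
\E\nm{\Psi(AX+e)-X}^2\geq(1-\beta)(1-\delta)\Big(1-2\delta-\frac1{4\sqrt d}\Big)^2H^2\geq\frac1{129}\cdot\frac78\cdot\frac14H^2\geq\frac{H^2}{600}.
\]
This proves (ii) and (iii).
\end{proof}

\begin{remark}\label{rem:compact}
The Gaussian part of $f_{\rm bg}$ serves only to determine $\Psi_\nu$ almost everywhere for every $\nu$. If we restrict to noises with a strictly positive density, then $f_{\rm bg}$ can be uniform on $Q'$. The distribution $\mu$ is then bounded, so Theorem \ref{thm:train} applies to it.
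\end{remark}

\subsection{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:price}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Consider (i). By Markov's inequality, $\gamma(B_m((\lambda-1)\eps))\geq1/2$. For $\nm e\leq\eps$, the translate of $\nu'$ by $e$ is supported in $B_m(\lambda\eps)$, and so has a density $L_e$ with respect to $\nu$. Writing $\gamma(w)$ for the Gaussian density, we have
\[
\int L_e^2\,d\nu\leq4\int_{\R^m}\frac{\gamma(w-e)^2}{\gamma(w)}\,dw=4\exp\Big(\frac{2m\nm e^2}{(\lambda-1)^2\eps^2}\Big)\leq4\exp(8m/\lambda^2).
\]
The Cauchy--Schwarz inequality now gives, simultaneously for all $\nm e\leq\eps$,
\[
\nm{\Psi_{\nu,\nu'}(Ax+e)-x}^2\leq4\exp(8m/\lambda^2)\int\nm{\Psi_\nu(Ax+w)-x}^2\,\nu(dw).
\]
The mean of the last integral over $x\sim\mu$ is the minimal training loss. This is at most $\cR^*_{\lambda\eps}$, because $\nu$ is supported in $B_m(\lambda\eps)$.

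For (ii), let $\Theta(y)$ be the mean of $\mu$ conditioned on $\{x:\nm{y-Ax}\leq(\lambda-1)\eps\}$, and let it be $0$ if this set is null. Then $\Theta(\cdot+w)$ is the plain map for uniform noise on the ball of radius $(\lambda-1)\eps$ centred at $-w$.

Let $w$ be uniform in $B_m((\lambda-2)\eps)$ and independent of $X$. The vector $Y=AX+w$ has density $g/|B_m((\lambda-2)\eps)|$, where $g(y)=\mu\{x:\nm{y-Ax}\leq(\lambda-2)\eps\}$. Take any Borel map $\Phi$, and put
\begin{equation}\label{eq:tol}
\tau(x)=\sup_{\nm e\leq\lambda\eps}\nm{\Phi(Ax+e)-x}.
\end{equation}
For $\nm e\leq\eps$, the set that defines $\Theta(Y+e)$ has mass at least $g(Y)$ and is contained in $\{x:\nm{Y-Ax}\leq\lambda\eps\}$. By Jensen's inequality,
\[
\sup_{\nm e\leq\eps}\nm{\Theta(Y+e)-\Phi(Y)}^2\leq\frac1{g(Y)}\int_{\nm{Y-Ax}\leq\lambda\eps}\tau(x)^2\,\mu(dx).
\]
By Fubini's theorem, the right-hand side has mean at most
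\[
\Big(\frac\lambda{\lambda-2}\Big)^m\cR_{\lambda\eps}(\Phi)\leq\exp(6m/\lambda)\,\cR_{\lambda\eps}(\Phi).
\]
Also $\nm{\Phi(Y)-X}\leq\tau(X)$. Hence $\E_w\cR_\eps(\Theta(\cdot+w))\leq4\exp(6m/\lambda)\cR_{\lambda\eps}(\Phi)$. Take the infimum over $\Phi$, and then choose $w$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:price}]
The upper bounds are Theorem \ref{thm:upper}. Each lower bound equals $1/(1800\delta)$, with $\delta$ as in the corresponding case of Theorem \ref{thm:nfl}. If $\delta\leq1/8$, apply that theorem with $H$ so large that $\delta H^2\geq\lambda^2\eps^2\nm{A^\dagger}^2$. If $\delta>1/8$, the bound is less than $1$. But both prices are at least $1$, as one sees by taking $\mu$ uniform on $\{0,v\}$ with $0\neq v\in\cN(A)$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:linear} and \ref{thm:train}}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Let $s=\lceil\log_2t\rceil$, $n=\lfloor m/s\rfloor\geq m/(2s)$ and $h=\eps/\sqrt s$. Let $Y$ be uniform on $\{0,h\}^m$, and choose $n$ disjoint groups of $s$ coordinates. For $j\leq n$ and $a\in\{0,h\}^s$, let $\chi_{j,a}$ be the indicator that group $j$ equals $a$. Put
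\[
b_{j,a}=\E|(T_j\chi_{j,a})(Y)-\chi_{j,a}(Y)|^2.
\]
Choose $H$ with $2^{-s}H^2\geq\lambda^2\eps^2\nm{A^\dagger}^2$. There are two cases.

Suppose first that $b_{j,a}\leq2^{-s}/4$ for some $j$ and $a$. Take $f_j=H\chi_{j,a}$, and let the other functions vanish. Using the map $A^\dagger$, we get $\cR^*_{\lambda\eps}\leq2\cdot2^{-s}H^2\leq2H^2/t$. Let $Y'$ be obtained from $Y$ by setting group $j$ equal to $a$. Then $\nm{Y'-Y}\leq\eps$, and $Y'$ is independent of $\chi_{j,a}(Y)$. Moreover,
\[
\E|(T_j\chi_{j,a})(Y')-1|^2\leq2^sb_{j,a}\leq1/4,\qquad\text{so}\qquad\E|(T_j\chi_{j,a})(Y')|^2\geq1/4.
\]
Considering only images with $\chi_{j,a}(Y)=0$, we obtain $\cR_\eps(\Psi)\geq H^2/8\geq(t/16)\cR^*_{\lambda\eps}$.

Suppose instead that $b_{j,a}>2^{-s}/4$ for all $j$ and $a$. For $j\leq n$ take $f_j=H\sum_a\xi_{j,a}\chi_{j,a}$ with independent random signs $\xi_{j,a}$, and for $j>n$ take $f_j=0$. By linearity, the mean of $\cR_0(\Psi)$ over the signs is at least $H^2\sum_{j,a}b_{j,a}$. Fix signs for which $\cR_0(\Psi)\geq nH^2/4$.

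Now let $\Phi(y)=A^\dagger y+\sum_jf_j(\bar y)w_j$, where $\bar y$ is a vertex of the cube nearest to $y$. If $\nm{y-Y}\leq\lambda\eps$, then $\nm{\bar y-Y}\leq2\lambda\eps$. So $\bar y$ and $Y$ differ in at most $4\lambda^2s$ coordinates, and hence in at most that many groups. Each such group adds at most $4H^2$ to the squared error. Thus $\cR^*_{\lambda\eps}\leq16\lambda^2sH^2+H^2\leq32\lambda^2sH^2$, and
\[
\cR_\eps(\Psi)\geq\frac n{128\lambda^2s}\,\cR^*_{\lambda\eps}\geq\frac t{256s^2}\,\cR^*_{\lambda\eps}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:train}]
Take any Borel map $\Phi$ with finite risk, and define $\tau(x)$ by \eqref{eq:tol}. Evaluating $\Phi$ at the midpoint of $Ax_i$ and $Ax_j$ shows that $(\tau(x_i))_{i\leq K}$ is feasible for \eqref{eq:qp}. So the minimizer $(\tau_i)$ satisfies
\begin{equation}\label{eq:value}
\E\,\frac1K\sum_{i=1}^K\tau_i^2\leq\cR^*_{\lambda\eps}.
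\end{equation}

Let $x$ lie in the same part $C$ as $x_i$, and let $\nm e\leq\eps$. Then $\nm{Ax+e-Ax_i}\leq\lambda\eps$. Hence $\widehat\Psi(Ax+e)=x_j$ for some $j$ with $\tau_j\leq\tau_i$ and $\nm{A(x_i-x_j)}\leq2\lambda\eps$. The constraint in \eqref{eq:qp} gives $\nm{x_j-x_i}\leq2\tau_i$, and therefore
\begin{equation}\label{eq:cell}
\nm{\widehat\Psi(Ax+e)-x}^2\leq8\tau_i^2+2\eta^2.
\end{equation}

Call a part $C$ with $\mu(C)>0$ \emph{well sampled} if it contains at least $K\mu(C)/2$ training images. Average \eqref{eq:cell} over the training images in each such part. This shows that the well-sampled parts contribute at most $\frac{16}K\sum_i\tau_i^2+2\eta^2$ to $\cR_\eps(\widehat\Psi)$. On the remaining parts the squared error is at most $\Delta^2$. By Chernoff's bound, their expected total mass is at most
\[
\sum_C\mu(C)\,\mathrm e^{-K\mu(C)/8}\leq\frac{8n}{\mathrm eK}\leq\frac{3n}K.
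\]
Taking expectations and using \eqref{eq:value} completes the proof.
\end{proof}

\section{Conclusions and prospects}

The kernel of the forward operator was known to limit what any reconstruction map can achieve. We have shown that, whenever this kernel is nontrivial, training with noise can fall exponentially short of that limit.

\subsection{Consequences for training}

Tuning the noise cannot solve the balancing problem of \cite{GAHA} in general. For the same reason, an accuracy-stability curve obtained by varying the training noise should not be read as a property of the inverse problem: the true curve may be exponentially lower. The results also identify two changes that improve the worst-case guarantee. Adding noise at test time lowers the exponent from $m/\lambda$ to $m/\lambda^2$. Resolving conflicts between pairs of training images removes the dimension from the factor altogether.

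\subsection{Open problems}

The covering number $n$ in Theorem \ref{thm:train} can be exponential in the intrinsic dimension of the images. It would be valuable to combine the tolerances in \eqref{eq:qp} with a network class that generalizes from less data. It also remains to find conditions, satisfied by realistic image distributions, under which the price of noise injection is bounded. Finally, we have not determined the constants in the exponents of Corollary \ref{cor:price}, or the exact price of general linear rules below the threshold $\lambda\asymp\sqrt m$.

\end{document}
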